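\documentclass[10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Near-Maximal Control Barrier Functions in Polynomial Time for Feedback Linearizable Systems of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs nearly least restrictive Zeroing Control Barrier Functions (ZCBFs) for nonconvex high-relative-degree constraints under input constraints. We consider nonlinear systems of fixed dimension in feedback linearizable normal form, with polytopic inputs and with bounded-degree semialgebraic obstacles in the space of linearizing outputs. Allowing a tolerance $\delta$ on the obstacles and a tolerance $\epsilon$ on the input and remaining state constraints, we obtain a single Lipschitz ZCBF whose zero sublevel set is exactly controlled invariant and contains the entire viability kernel. It can be evaluated in time polynomial in the description length, a bound on the state and dynamics, $1/\epsilon$, and $\log(1/\delta)$, whereas grids cost a power of $1/\delta$. Logarithmic dependence on the tolerance of a velocity constraint, or of the input constraint, is impossible unless $\mathrm{P}=\mathrm{NP}$. We conclude with an application to flight near a nonconvex asteroid whose gravity may exceed the available thrust.
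\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) is valid under input constraints only if its zero sublevel set is controlled invariant. It is least restrictive when this set is the \textit{viability kernel}, the set of all states from which safety can be maintained forever. For constraints of high relative degree, Breeden and Panagou \cite{BP} build valid CBFs from a given evading maneuver or from a constant control authority, and apply one such CBF to each point of a nonconvex asteroid model. They leave more complex unsafe sets and strong gravity to future work. In this paper, we ask whether one CBF can be valid, nearly maximal, and efficiently computable, however intricate the obstacles are.

Several methods guarantee validity by starting from a backup maneuver \cite{Squires,Chen}, by enlarging or aggregating the resulting sets \cite{Wijk,Ong}, or by making several CBFs compatible \cite{BP2}. The certified set then depends on the design, and no bound is given on how much of the kernel is lost among general obstacles.

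The kernel itself can be approximated on a grid \cite{SP,Mitchell}, and the result can be used as a barrier \cite{Choi}. A grid must resolve the narrowest passage of interest, so even in fixed dimension its worst-case cost is a power of $1/\delta$, where $\delta$ is the geometric tolerance. This is exponential in the number of digits describing the passage. The kinodynamic planner of \cite{DXCR} similarly relies on a safety margin. Logarithmic dependence on the geometry is classical for shortest paths among polyhedra \cite{Papa}, where there is no inertia. Moreover, an approximate planner does not by itself yield a CBF. Its trajectories can leave the set of states that it accepts, and each replanning consumes more margin.

This paper gives a construction whose cost is polynomial in $\log(1/\delta)$ (Theorem~\ref{thm:main}). It applies to feedback linearizable systems of fixed dimension and any relative degrees, with bounded-degree semialgebraic obstacles in the linearizing outputs. The cost is also polynomial in a bound $G$ on the state and dynamics and in $1/\epsilon$, where $\epsilon$ is the tolerance on the input and the other state constraints. The barrier is a function of the state alone. No evading maneuver, backup set, or authority over the drift is assumed. To our knowledge, it is the first CBF with such a guarantee. Theorem~\ref{thm:hard} shows that velocity and input constraints cannot be resolved at logarithmic cost unless $\mathrm{P}=\mathrm{NP}$. Thus, as far as precision is concerned, the constraints of highest relative degree are the easy ones.

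The proof has two main steps. First, the endpoints of all paths fall into polynomially many classes, within which a path can be moved at small cost in input (Theorem~\ref{thm:cells}). Second, these classes yield a hierarchy of waypoints that supports an invariant set and can be searched locally. The first step uses a finiteness principle of the kind developed for Whitney's extension problem \cite{Shv1,Shv2,FIL}; see \cite{FG} for algorithms with convex constraints. We also borrow barycentric spanners \cite{AK}, the use of monotonicity along definable curves \cite{Kurdyka}, and Lyapunov funnels around trajectories \cite{Tedrake}.

\section{Preliminaries}

\subsection{Notation}

Let $|\cdot|$ be the maximum norm, and let $Z^\lambda=\{z+z' : z\in Z,\ |z'|\le\lambda\}$. The dimensions of the state and input, and the degrees of the given polynomials, are fixed throughout. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on these.

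A semialgebraic set or map has \textit{bounded format} if it is defined by a first-order formula with $O(1)$ variables and $O(1)$ polynomials of degree $O(1)$. We use the following standard facts for $O(1)$ variables and degree $O(1)$ \cite{BPR,BCR}.
\begin{enumerate}
\item[F1)] Given rational polynomials, one can compute in polynomial time a cylindrical decomposition on whose cells their signs are constant. Each cell is a smooth manifold of bounded format with an algebraic sample point of degree $O(1)$. Any two of its points are joined in it by a continuous curve of bounded format.
\item[F2)] Quantifier elimination and semialgebraic choice take polynomial time, and preserve bounded degree and bounded format.
\item[F3)] A function of one variable of bounded format, with any real coefficients, is $\mathcal C^1$ and monotone between $O(1)$ exceptional points.
\end{enumerate}

\subsection{Model and Problem Formulation}

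We consider a system with outputs $y\in\reals^d$ of relative degrees $r_1,\dots,r_d$ and no zero dynamics. Its state $x\in\reals^n$ lists the derivatives $y_i^{(j)}$, $0\le j<r_i$, so that
\begin{equation}
\dot x=Ax+Bw,\quad w=f(x)+g(x)u,\quad y=Ex, \label{eq:model}
\end{equation}
where $(A,B)$ consists of $d$ chains of integrators. The constraints are $x\in X$, $y\in\Omega$, and $u\in U$. Here $U$ is a nonempty rational polytope, and $X$ and $\Omega$ are closed sets given by Boolean combinations of rational polynomial inequalities. Let $L$ be the total bit length of the data.

\begin{assumption}\label{as:G}
For a given integer $G\ge1$, we have $X\subseteq[-G,G]^n$; each map $x\mapsto f(x)+g(x)u$, $u\in U$, is bounded by $G$ and $G$-Lipschitz; and $g(x)$ has a right inverse of norm at most $G$. The maps $f,g$ are continuous and can be evaluated at rational points to any number of bits in polynomial time.
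\end{assumption}

The viability kernel $\mathcal V(X,\Omega,U)$ is the set of initial states of solutions of \eqref{eq:model} that satisfy the constraints for all $t\ge0$.

\begin{definition}\label{def:zcbf}
A locally Lipschitz $H:\reals^n\to\reals$ is a \textnormal{ZCBF} for the control set $U$ if $S_H=\{x: H(x)\le0\}$ is controlled invariant with inputs in $U$, and there is $\alpha>0$ such that for every $x$ in a neighborhood of $S_H$ some $u\in U$ gives
\begin{equation}
\limsup_{t\downarrow0}\frac{H(x+t\dot x)-H(x)}{t}\le-\alpha H(x). \label{eq:zcbf}
\end{equation}
\end{definition}

Let $\epsilon,\delta$ be negative powers of two. Unless stated otherwise, \textit{polynomial} means polynomial in $L$, $G/\epsilon$, and $\log(1/\delta)$.

\begin{problem}\label{prob}
Find a ZCBF $H$ for the control set $U^\epsilon$ that can be evaluated in polynomial time and satisfies
\begin{equation}
\mathcal V(X,\Omega,U)\subseteq S_H\subseteq\{x\in X^\epsilon : Ex\in\Omega^\delta\}. \label{eq:goal}
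\end{equation}
\end{problem}

The tolerances can be placed on the safe side. Apply Problem~\ref{prob} to $X$ and $U$ eroded by $\epsilon$ (assuming that $U$ remains nonempty) and to $\Omega$ eroded by $\delta$. Then $H$ respects the original constraints exactly, as required in \cite[Problem~1]{BP}, and $S_H$ contains every state that any controller can keep safe with these margins.

\section{Methodologies}

A \textit{path} is a solution of $\dot x=Ax+Bw$ on $[0,T]$ with bounded measurable $w$. Its \textit{data} are $(x(0),x(T),T)$. A \textit{sampled path} also carries sample times $0=t_0<\dots<t_N=T$, whose consecutive differences are its \textit{gaps}. The number $N$ may be exponentially large.

Let $D_\tau$ be the diagonal matrix that multiplies $y_i^{(j)}$ by $\tau^{r_i-j}$. Then $\tau AD_\tau=D_\tau A$ and $D_\tau B=\tau B$. By Taylor's theorem, every path satisfies
\begin{equation}
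\big|D_\tau^{-1}\big(x(t)-e^{A(t-s)}x(s)\big)\big|\le\|w\|_\infty \quad\text{if } |t-s|\le\tau. \label{eq:taylor}
\end{equation}

\subsection{A Finiteness Principle}

We first show that a path can be varied subject to many linearized output constraints whenever it can be varied subject to any $O(1)$ of them.

Consider a finite rooted tree, with the root at the top, whose nodes $I$ carry norms $\|\cdot\|_I$ on $\reals^{n+1}$. Suppose that for a constant $c\ge2$,
\begin{equation}
\begin{aligned}
\|\cdot\|_I&\le c2^{-l}\|\cdot\|_{I'} &&\text{if $I'$ is $l$ levels below $I$},\\
\|\cdot\|_{I'}&\le c\|\cdot\|_I &&\text{if $I'$ is a child of $I$}.
\end{aligned}\label{eq:norms}
\end{equation}
``Above'' and ``below'' include equality. A \textit{constraint} $a$ consists of a node $I_a$ and a nonempty affine subspace $V_a$. A \textit{$\lambda$-solution} of a family of constraints assigns a vector $\phi_I$ to each node so that $\|\phi_{I'}-\phi_I\|_I\le\lambda$ for each child $I'$ of $I$, and $\dist_{I_a}(\phi_{I_a},V_a)\le\lambda$ for each $a$ in the family. The induction in the next proof adapts Shvartsman's method for affine-set valued maps \cite{Shv1}.

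\begin{lemma}\label{lem:tree}
Let a finite family of constraints have $\dim V_a\le\rho$. If every subfamily of at most $2^{\rho+1}$ constraints has a $1$-solution, then the family has a $C$-solution, where $C$ depends only on $c$ and $n$.
\end{lemma}

\begin{proof}
In a $\lambda$-solution, \eqref{eq:norms} gives $\|\phi_{I'}-\phi_I\|_I\le2c\lambda$ for all $I'$ below $I$. Hence each constraint has a point $p_a\in V_a$ with
\begin{equation}
\|p_a-\phi_I\|_I\le3c\lambda\quad\text{for all $I$ above $I_a$}. \label{eq:pa}
\end{equation}
Nodes with no constraint below them can copy the value of their parent, so we ignore them. If $\rho=0$, let $\phi_I$ be the point of any constraint below $I$. By \eqref{eq:pa} applied to pairs, this is a $6c$-solution. Now let $\rho\ge1$.

\textit{Reducing the dimension.} For an ordered pair $(a,b)$, let $I_{ab}$ be the lowest common ancestor of $I_a,I_b$, and let $d_{ab}(p)=\dist_{I_{ab}}(p,V_b)$ for $p\in V_a$. By \eqref{eq:pa}, $d_{ab}(p^0)\le6c$ for some $p^0\in V_a$. The distance to $V_b-V_b$ is a seminorm on $V_a-V_a$. An Auerbach basis for its quotient norm gives at most $\rho$ nonconstant affine functions $\ell$ on $V_a$, vanishing at $p^0$ and $1$-Lipschitz for $\|\cdot\|_{I_{ab}}$, such that
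\begin{equation}
|\ell|\le d_{ab}+6c,\qquad d_{ab}\le6c+\textstyle\sum_\ell|\ell|. \label{eq:tests}
\end{equation}
Call these functions, over all $b$, the \textit{tests} of $a$.

Let $I_\ell$ be the lowest node above $I_a$ at which the Lipschitz constant of $\ell$ is at least $1$. It exists after we extend the tree above the root by a path along which the norms halve. By \eqref{eq:norms}, the Lipschitz constant at $I_\ell$ is at most $c$.

The new constraints $(I_\ell,\ell^{-1}(0))$ have dimension less than $\rho$. Any $2^\rho$ of them arise from at most $2^{\rho+1}$ old constraints. A $1$-solution of those has $|\ell(p_a)|\le12c$ by \eqref{eq:pa} and \eqref{eq:tests}, so it is a $15c$-solution of the new ones. By induction and scaling, the new family has a $C$-solution $(\varphi_I)$. By \eqref{eq:tests}, if all tests of $a$ lie above a node $I$, then
\begin{equation}
d_{ab}(p)\le C(1+\|p-\varphi_I\|_I)\quad\forall b,\ \forall p\in V_a. \label{eq:key}
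\end{equation}

\textit{Nodes with a test below them.} At such a node $I$, set $\phi_I=\varphi_I$. Choose $a$ with a test below $I$, and let $\ell$ be its lowest test. Some $p\in V_a$ has $\|p-\varphi_{I_\ell}\|_{I_\ell}\le C$. Then \eqref{eq:key} at $I_\ell$ gives $d_{ab}(p)\le C$ for all $b$. Since also $\|p-\varphi_I\|_I\le C$,
\begin{equation}
\dist_I(\varphi_I,V_b)\le C\quad\text{for all $b$ below $I$}. \label{eq:marked}
\end{equation}

\textit{Remaining nodes.} Consider a maximal subtree without tests, and let $I^*$ be the parent of its top node. Going down, choose at each node $I'$ any constraint $a$ below it. Let $\phi_{I'}$ be a point of $V_a$ nearest to the parent's value in the parent's norm. The first step is bounded by \eqref{eq:marked}.

For $I$ in the subtree, put $e_I=1+\|\phi_I-\varphi_{I^*}\|_{I^*}$. By \eqref{eq:key} at $I^*$, we have $\dist_I(\phi_I,V_b)\le Ce_I$ for all $b$ below $I$. If $I$ is $l$ levels below $I^*$, each child $I'$ therefore satisfies $\|\phi_{I'}-\phi_I\|_I\le Ce_I$ and $e_{I'}\le(1+C2^{-l})e_I$. The product of these factors is bounded, so we have a $C$-solution. If there are no tests at all, then $d_{ab}\le6c$ everywhere, and the same descent works from any point of any $V_a$.
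\end{proof}

Now fix a path with $|w|\le2$. A \textit{variation} is a Lipschitz pair $(v,\theta):[0,T]\to\reals^n\times\reals$ such that
\begin{equation}
\dot v=Av+\dot\theta Ax+B\mu \label{eq:var}
\end{equation}
for some bounded $\mu$. Here $v$ perturbs the state and $\theta$ perturbs the clock. The \textit{cost} is $\max\{\|\mu\|_\infty,\|\dot\theta\|_\infty\}$. Variations of cost zero are \textit{free}. They have the form $\phi=(e^{At}v(0),\theta)$ with constant $\theta$, and so form a copy of $\reals^{n+1}$. For a free variation and an interval $I$ of length $|I|$, put $\xi=v-\theta Ax$ and
\begin{equation}
\|\phi\|_I=|\theta|/|I|+\max_{t\in I}\big|D_{|I|}^{-1}\xi(t)\big|. \label{eq:norm}
\end{equation}
We have $\xi(t)=e^{A(t-s)}\xi(s)-\theta A(x(t)-e^{A(t-s)}x(s))$. By \eqref{eq:taylor}, replacing the maximum by the value at any one $t\in I$ therefore changes \eqref{eq:norm} by a bounded factor. It follows that for $I'\subseteq I$,
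\begin{equation}
\|\cdot\|_I\le C\tfrac{|I'|}{|I|}\|\cdot\|_{I'},\qquad \|\cdot\|_{I'}\le\big(\tfrac{|I|}{|I'|}\big)^n\|\cdot\|_I. \label{eq:nested}
\end{equation}

\begin{lemma}\label{lem:var}
Let a sampled path have $|w|\le2$, $T\le9$, and gaps at least $2^{-m}/3$, where $m\ge1$. At each interior sample, prescribe a linear subspace that must contain $Ev$. At $t=0$, prescribe $(v,\theta)=(v^0,0)$. At $t=T$, prescribe either (a) the value of $(v,\theta)$, or (b) nothing.

Let $q>0$. Suppose that whenever $s_0<\dots<s_p$ consists of the prescribed ends and at most $2^{n+2}$ interior samples, there are free variations $\phi_i$ meeting the prescription at $s_i$ with $\|\phi_{i+1}-\phi_i\|_{[s_i,s_{i+1}]}\le q$. Then one variation meets all prescriptions. In case (a), its cost is at most $Cmq$. In case (b), it vanishes at $T$ and its cost is at most $C(mq+|D_T^{-1}v^0|)$.
\end{lemma}

\begin{proof}
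Form a tree of depth $m+5$ with root $[0,T]$, in which the children of an interval are its left, middle, and right halves. An interval may occur at several nodes. The norms \eqref{eq:norm} satisfy \eqref{eq:norms}. Each leaf contains at most one sample. Attach to it the affine space of free variations that meet the prescription there, if there is one.

Given at most $2^{n+2}$ of these constraints, take the $\phi_i$ of the hypothesis. Give each node the value $\phi_i$ of one of these constraints below it, or its parent's value if there is none. If $s_i,s_k\in I$, then summing \eqref{eq:nested} gives $\|\phi_i-\phi_k\|_I\le Cq$, so this is a $Cq$-solution. Lemma~\ref{lem:tree} yields a $Cq$-solution $(\phi_I)$ of all the constraints. By projecting at the leaves, we may assume that they hold exactly.

To glue these values, we define a product $\chi*\phi=(\tilde v,\chi\theta)$ of a smooth function $\chi$ and a free variation. On a chain of length $r$, with components indexed by $0\le j<r$, let
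\[
\tilde v_j=\chi v_j+\sum_{l<j}\tbinom jl\chi^{(j-l)}\xi_l .
\]
The Leibniz rule shows that \eqref{eq:var} holds on this chain with
\[
\mu=\sum_{l<r}\tbinom rl\chi^{(r-l)}\xi_l-(r-1)\dot\chi\theta w .
\]
Thus $\chi*\phi$ is a variation, and on any interval $I$,
\begin{equation}
|\mu|+|\dot\chi\theta|\le C\|\phi\|_I\textstyle\sum_{j=1}^n|I|^j|\chi^{(j)}|. \label{eq:cut}
\end{equation}
The product is bilinear, $1*\phi=\phi$, and $E\tilde v=\chi Ev$.

On each node, take a rescaled copy of one smooth partition of unity subordinate to the three children. Let $\psi_I$ be the product of these cutoffs along the branch from the root to $I$. Then $\psi_I\ge0$ is smooth on $[0,T]$, is supported in $I$, and is the sum of $\psi_{I'}$ over the children of $I$. Summing an undifferentiated factor over three siblings gives $1$, so the Leibniz rule yields
\begin{equation}
\sum_{I\text{ at depth }l}|\psi_I^{(j)}|\le C\Big(\sum_{i\le l}\frac{2^i}T\Big)^j\le C\Big(\frac{2^l}T\Big)^j,\quad j\le n. \label{eq:pou}
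\end{equation}

In case (a), let $\chi=1$. In case (b), let $\chi$ be a fixed smooth function of $t/T$ that equals $1$ near $0$ and $0$ near $T$. With $I^+$ the parent of $I$, consider
\begin{multline*}
\sum_{I\text{ leaf}}(\chi\psi_I)*\phi_I\\
=\chi*\phi_{\rm root}+\sum_{I\ne{\rm root}}(\chi\psi_I)*(\phi_I-\phi_{I^+}).
\end{multline*}
The left side has the required end values. At an interior sample, its output part is a linear combination of vectors in the prescribed subspace. On the right, each level costs at most $Cq$ by \eqref{eq:cut} and \eqref{eq:pou}. The first term is free in case (a). In case (b), it costs at most $C\|\phi_{\rm root}\|_{[0,T]}\le C(q+|D_T^{-1}v^0|)$.
\end{proof}

The identity $E\tilde v=\chi Ev$ fails for the derivatives of the output. This is where the high relative degree of the obstacle constraint is used.

\subsection{Classes of Boundary Data}

A \textit{deformation} of a sampled path is a solution on $0\le\sigma\le T$ of
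\begin{equation}
\frac{d\tilde x}{d\sigma}=e^{\lambda}\big(A\tilde x+B(w+\omega)\big),\quad \frac{d\tilde t}{d\sigma}=e^\lambda,\quad\tilde t(0)=0, \label{eq:deform}
\end{equation}
where $\omega,\lambda$ are bounded measurable functions of $\sigma$. In the time $\tilde t$, it is a path with samples at $\sigma=t_k$. Its \textit{size} is $\max\{\|\omega\|_\infty,\|\lambda\|_\infty\}$. It \textit{respects} a family $\mathcal Z$ of sets if $Ex(t_k)\in Z$ implies $E\tilde x(t_k)\in Z$ for all $k$ and all $Z\in\mathcal Z$. We now state the first main result.

\begin{theorem}\label{thm:cells}
Let $\mathcal Z$ be a finite family of closed subsets of $\reals^d$ defined by rational polynomials of bounded degree. Let $m\ge1$ and $0<\eta<1$. Consider sampled paths with $|x|,|w|\le1$, $T\le9$, and gaps at least $2^{-m}$. The following semialgebraic partitions can be computed in time polynomial in $m$, $1/\eta$, and the input length.
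\begin{enumerate}
\item[(a)] A partition of $[-1,1]^{2n}\times[2^{-m},9]$ such that, if $z,z'$ share a cell, every such path with data $z$ has a deformation with data $z'$.
\item[(b)] For rational $\tau\in(0,1]$ and $x_Q$, a partition of the box $Q=x_Q+D_\tau[0,1]^n$ such that, if $z,z'$ share a cell, every such path of duration $\tau/2$ starting at $z$ has a deformation starting at $z'$, with the same duration and final state.
\end{enumerate}
In both cases the deformation respects $\mathcal Z$, has size at most $\eta$, and satisfies $|\tilde x(\sigma)-x(\sigma)|\le C\eta$.
\end{theorem}

\begin{proof}
By F1, partition $\reals^d$ into polynomially many smooth \textit{strata}, each contained in or disjoint from each $Z\in\mathcal Z$.

\textit{Step 1: skeletons.} A \textit{skeleton over $z$} consists of times $0=s_0<\dots<s_p\le9$ and states $x_0,\dots,x_p$ such that
\begin{gather*}
\tau_i:=s_{i+1}-s_i\ge2^{-m}/3,\\
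e_i:=D_{\tau_i}^{-1}(x_{i+1}-e^{A\tau_i}x_i)\in[-2,2]^n.
\end{gather*}
In case (a), we require $(x_0,x_p,s_p)=z$ and call the first and last nodes \textit{pinned}. In case (b), we require $x_0=z$ and pin only the first. At most $2^{n+2}$ nodes are unpinned. The \textit{type} of the skeleton is the list of strata containing their outputs. There are polynomially many types.

For a skeleton $\kappa$ and a perturbation $\Delta$ of $z$, let $q_\kappa(\Delta)$ be the minimum of
\[
\max_i\Big(\frac{|\vartheta_i|}{\tau_i}+\big|D_{\tau_i}^{-1}(v_{i+1}-e^{A\tau_i}v_i-\vartheta_iAx_{i+1})\big|\Big),
\]
where $\vartheta_i=\theta_{i+1}-\theta_i$ and an empty maximum is zero. The minimum is over pairs $(v_i,\theta_i)$ that are given by $\Delta$ at pinned nodes, with $\theta_0=0$, and that have $Ev_i$ tangent to the stratum at unpinned nodes. For fixed $z$, the $q_\kappa$ are uniformly bounded seminorms, as one sees by setting the unpinned pairs to zero.

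\textit{Step 2: the partition.} Fix a type and a point $z$ over which it occurs. Consider all linear functionals dominated by $q_\kappa$ for some $\kappa$ of this type over $z$. Among them, choose a basis of their span whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, all the others have coordinates in $[-2,2]$. Hence there are skeletons $\kappa_1(z),\dots,\kappa_{2n+1}(z)$ of this type such that
\begin{equation}
q_\kappa\le2\textstyle\sum_jq_{\kappa_j(z)}\quad\text{for all $\kappa$ of this type over $z$}. \label{eq:span}
\end{equation}
This is a first-order condition of bounded format. By F2, we can compute the $\kappa_j$ as maps of bounded format.

Call the following functions of $z$ \textit{observables}:
\begin{itemize}
\item the entries of $e_i$ and the numbers $\log\tau_i$ of every $\kappa_j(z)$ of every type;
\item the entries of $x_0$ in case (a), or of $D_\tau^{-1}(z-x_Q)$ in case (b).
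\end{itemize}
Their number $N_o$ is polynomial, and each has range of length $O(m)$. Let $\eta_1=\eta/(C_1mN_o)$ for a large constant $C_1$. By F1, compute a decomposition adapted to the domains of the $\kappa_j$ and to membership of the pinned outputs in each $Z$, on whose cells every observable oscillates by at most $\eta_1$. For $\log\tau_i$, we use geometrically spaced thresholds on $\tau_i$.

\textit{Step 3: motion within a cell.} Join $z$ to $z'$ in their cell by a curve $z(s)$, $0\le s\le1$, of bounded format. Put
\[
\mathcal N(s)=\eta_1+\sum_\zeta\Big|\frac d{ds}\zeta(z(s))\Big|,
\]
where $\zeta$ ranges over the observables defined on the cell. By F3, the curves $z(s)$ and $\kappa_j(z(s))$ are $\mathcal C^1$ outside a finite set, and $\int_0^1\mathcal N\le CN_o\eta_1$.

Differentiating $x_{i+1}=e^{A\tau_i}x_i+D_{\tau_i}e_i$ along $\kappa_j(z(s))$ gives
\begin{multline*}
\partial_sx_{i+1}-e^{A\tau_i}\partial_sx_i-(\partial_s\tau_i)Ax_{i+1}\\
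=D_{\tau_i}\big(\partial_se_i+(\partial_s\log\tau_i)(\Gamma-A)e_i\big),
\end{multline*}
where $\Gamma$ is the diagonal matrix of the exponents in $D_\tau$. The pairs $(\partial_sx_i,\partial_ss_i)$ are admissible in the definition of $q_{\kappa_j}$, because each unpinned output stays in its stratum. With \eqref{eq:span}, this shows that outside the finite set,
\begin{equation}
q_\kappa(\partial_sz)\le C\mathcal N(s)\quad\text{for every skeleton $\kappa$ over $z(s)$}. \label{eq:qbound}
\end{equation}

\textit{Step 4: lifting the motion.} Consider the deformations of the given path that respect $\mathcal Z$ and have the end conditions required for $z(s)$. Let $M(s)$ be the infimum of their sizes, truncated at $1$. Then $M(0)=0$.

Equation \eqref{eq:deform} is linear in the controls $(e^\lambda,e^\lambda\omega)$, and a bound on the size confines these to a compact convex set. Weak-$*$ compactness and closedness of the sets $Z$ show that $M$ is lower semicontinuous and is attained where $M<1$.

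The map taking $(\tilde x(0),\omega,\lambda)\in\reals^n\times L^\infty$ to the data and the interior sample outputs is $\mathcal C^1$. Its derivative is onto, since $\lambda$ controls the duration and $(A,B)$ is controllable on every gap. By the implicit function theorem, we can move the data of a minimizer slightly while fixing its interior sample outputs. Thus $M$ is continuous.

Take a nonexceptional $s$ with $M(s)<1$, and view a minimizer as a sampled path. It has $|w|\le2$ and gaps at least $2^{-m}/3$. By \eqref{eq:taylor}, its pinned ends and any $2^{n+2}$ or fewer interior samples form a skeleton over $z(s)$. Therefore \eqref{eq:qbound} verifies the hypothesis of Lemma~\ref{lem:var}, with the tangent spaces of the strata as the prescribed subspaces. We obtain a variation of cost at most $Cm\mathcal N(s)$. In case (b), the additional term in the cost is covered by the last group of observables.

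Linearizing \eqref{eq:deform} shows that perturbing $\lambda$ by $\dot\theta$ and $\omega$ by $\mu-\dot\theta w$ produces exactly this variation. For each interior sample, choose a $\mathcal C^1$ curve in its stratum with initial velocity $Ev$. The implicit function theorem gives deformations whose sample outputs follow these curves, whose end conditions follow $z(\cdot)$, and which agree with the perturbation to first order. They respect $\mathcal Z$. Hence the upper right derivative of $M$ is at most $Cm\mathcal N(s)$. This also holds, trivially, where $M=1$.

Integration gives $M(1)\le CmN_o\eta_1\le\eta$ for large $C_1$. The initial states differ by at most $\eta$, so Gr\"onwall's inequality gives the last claim.
\end{proof}

\subsection{Reachability and Waypoints}

We return to Problem~\ref{prob}. Divide $x$ and $w$ by $2G$, and write $W(x)=f(x)+g(x)U$ in the new units. Then $X$ and $W(x)$ lie within distance $1/2$ of the origin, and $W$ is $G$-Lipschitz in the Hausdorff metric. Every $w\in W(x)^\lambda$ is produced by some $u\in U^{2G^2\lambda}$.

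For a sufficiently large constant $C_0$, let
\[
\epsilon_0=\epsilon/(C_0G^2),\qquad\delta_0=\min\{\epsilon_0,\delta/(4G)\}.
\]
Let $\tau_j=2^{-j}$, and let $J$ be the least positive integer such that
\begin{equation}
\tau_J\le\frac{\delta_1}{C_0G},\quad\text{where }(\epsilon_1,\delta_1)=\frac{(\epsilon_0,\delta_0)}{2J+4}. \label{eq:J}
\end{equation}
Then $J=O(\log(G/\delta_0))$. For $0\le i\le2J+4$, an \textit{$i$-trajectory} is a path with
\[
x\in X^{i\epsilon_1},\qquad Ex\in\Omega^{i\delta_1},\qquad w\in W(x)^{i\epsilon_1}.
\]
It has $|x|,|w|,|\dot x|\le1$. We use Theorem~\ref{thm:cells} with $\mathcal Z=\{\Omega^{i\delta_1}\}_i$.

\begin{lemma}\label{lem:short}
Let $\lambda\ge0$ and $\eta>0$ be rational, with $\lambda+\eta\le1/2$ and $1/\eta$ polynomial. Consider data with $|x_0|\le1$ and $T\le\eta/(CG)$. One can compute in polynomial time a semialgebraic set that contains all such data of paths with $w\in W(x)^\lambda$. Each of its elements is realized by an explicit piecewise polynomial path with $w\in W(x)^{\lambda+\eta}$, having $O(1/\eta)$ pieces of bounded degree.
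\end{lemma}

\begin{proof}
The data determine the vector
\[
e:=D_T^{-1}(x_1-e^{AT}x_0)=\int_0^1e^{A(1-s)}Bw(Ts)\,ds.
\]
Cover the range of $(x_0,e)$ by cubes of side $\eta/(CG)$. For each cube, one rational polytope $W_0$ is within $\eta/4$ of $W(x)$ along all paths in question. Keep the cube if some input with values in $W_0^{\lambda+\eta/4}$, constant on each of $O(1/\eta)$ equal subintervals, gives an integral within $\eta/C$ of its $e$-projection. This is a linear program. Averaging a true input over the subintervals shows that its cube is kept. On a kept cube, the residual in $e$ is removed by adding a polynomial input that depends linearly on the residual. Its magnitude is at most $\eta/4$ for large $C$.
\end{proof}

Let $R_{i,j}$ be the set of data of $i$-trajectories with $T\in[\tau_j,3\tau_j]$.

\begin{lemma}\label{lem:reach}
For $i<2J+4$ and $0\le j\le J$, one can compute in polynomial time a semialgebraic set $\hat R_{i,j}$ of bounded degree with $R_{i,j}\subseteq\hat R_{i,j}\subseteq R_{i+1,j}$.
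\end{lemma}

\begin{proof}
Take the least $k$ such that $h=2^{-k}\tau_j$ is at most $\delta_1/(CG(k+1))$, and put $\eta=\epsilon_1/(k+1)$. For $0\le l\le k$, let $\lambda=(l+1)\eta$. Call a sampled path \textit{$l$-good} if it has $2^l$ gaps, all in $[e^{-\lambda}h,3e^\lambda h]$, its sample outputs lie in $\Omega^{i\delta_1}$, and $x\in X^{i\epsilon_1+\lambda}$ and $w\in W(x)^{i\epsilon_1+\lambda}$ throughout.

We construct sets $R^l$ that consist of data of $l$-good paths and contain the data of all $i$-trajectories with $T\in[2^lh,3\cdot2^lh]$. For $R^0$, apply Lemma~\ref{lem:short}, and impose $x_0\in X^{i\epsilon_1}$, $Ex_0,Ex_1\in\Omega^{i\delta_1}$, and $T\in[h,3h]$.

Fix one partition from Theorem~\ref{thm:cells}(a), for gaps at least $h/4$ and size $\eta/(CG)$. Let $R^{l+1}$ be the union of the cells that contain some $(x_0,x_2,T+T')$ with $(x_0,x_1,T)$ and $(x_1,x_2,T')$ in $R^l$. Bisecting an $i$-trajectory shows that its data are included. Conversely, concatenating two $l$-good paths and deforming the result gives an $(l+1)$-good path. Every step takes polynomial time by F2, because all steps use the same partition.

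The output of a $k$-good path stays within $9h\le\delta_1$ of a sample output, so the path is an $(i+1)$-trajectory. Restricting $R^k$ to $T\in[\tau_j,3\tau_j]$ gives $\hat R_{i,j}$.
\end{proof}

Each use of Lemma~\ref{lem:reach} raises the index $i$, so it cannot be repeated indefinitely. We avoid this with fixed waypoints at each time scale. A fast path crosses exponentially many small boxes, so we place waypoints only on cross-sections of the flow. In the coordinates $\bar x=D_{\tau_j}^{-1}x$, let $\Sigma_j$ be the union of $\{|A\bar x|\le1\}$ and the sets
\[
\big\{\,|(A\bar x)_l|\ge2^{k-1},\ |A\bar x|\le2^{k+2},\ \bar x_l\in2^{k-5}\mathbb Z\,\big\}
\]
over all coordinates $l$ and integers $k\ge0$.

Consider each box of the grid $D_{\tau_j}\mathbb Z^n$ that meets both $\Sigma_j$ and $[-1,1]^n$. Apply Theorem~\ref{thm:cells}(b) with $m=J+1$ and $\eta=\epsilon_1/(CG)$. Apply it also to time-reversed paths, which amounts to changing the signs of the odd derivatives. Choose, by a fixed rule, one sample point in each cell of the common refinement. These points form the finite set $\mathcal G_j$ of \textit{waypoints}. We compute the waypoints of a box only when they are needed.

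\begin{lemma}\label{lem:way}
The following hold for $0\le j\le J$.
\begin{enumerate}
\item[(i)] A path with $|w|\le1$ meets $\Sigma_j$ in every time interval of length $\tau_j$.
\item[(ii)] Let $i<2J+4$. An $i$-trajectory on $[t-\tau_j/2,t+\tau_j/2]$ with $x(t)\in\Sigma_j$ can be replaced by an $(i+1)$-trajectory with the same end states, whose state at time $t$ is a point of $\mathcal G_j$ in the same box as $x(t)$.
\item[(iii)] Let $x$ be algebraic of bounded degree and $\varrho\ge1$. The points of $\mathcal G_j$ in the tube
\[
\{e^{At}x+D_{\tau_j}e: |t|\le36\tau_j,\ |e|\le\varrho\}
\]
can be listed in time that is polynomial also in $\varrho$ and in the length of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (iii), use the coordinates $\bar x$ and the time unit $\tau_j$. These leave the dynamics unchanged.

(i) Suppose that initially $2^k\le|A\bar x|=|(A\bar x)_l|<2^{k+1}$ with $k\ge0$. The derivative of $A\bar x$ has norm at most $\max\{|A\bar x|,1\}$. So for time $1/8$ we have $|A\bar x|\le2^{k+2}$ and $|(A\bar x)_l|\ge2^{k-1}$. Thus $\bar x_l$ moves by at least $2^{k-4}$ and crosses a multiple of $2^{k-5}$.

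(ii) Sample with gaps $2^{-m}$, and deform the two halves to the waypoint in the cell of $x(t)$. The margins on $X$ and $W$ grow by at most $\epsilon_1$. The sample outputs remain in $\Omega^{i\delta_1}$, and the new gaps are at most $\delta_1$ by \eqref{eq:J}.

(iii) The speed of the arc $e^{At}\bar x$ is within constant factors of $\nu=|A\bar x|$. If $\nu\le C\varrho$, the tube has diameter $O(\varrho)$. Otherwise it misses $\{|A\bar x|\le1\}$ and meets only pieces of $\Sigma_j$ with $2^k$ comparable to $\nu$. It meets these in $O(1)$ hyperplanes $\bar x_l=a$.

For each hyperplane, the relevant times satisfy $|\pi(t)-a|\le\varrho$ and $|\dot\pi(t)|\ge\nu/C$, where $\pi(t)=(e^{At}\bar x)_l$ is a polynomial of degree less than $n$. These times form $O(1)$ computable intervals of length $O(\varrho/\nu)$. On each, the arc moves by $O(\varrho)$. In either case, the tube meets $\Sigma_j$ in $O(\varrho^n)$ unit boxes. Apply this with $\varrho+1$ in place of $\varrho$, and compute the waypoints of those boxes.
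\end{proof}

We call the operation in (ii) \textit{snapping} to $\mathcal G_j$.

\subsection{Construction of the ZCBF}

A \textit{$j$-edge} is a pair $(p,p')$ such that $(p,p',T)\in\hat R_{2j+2,j}$ for some $T$. Let $\mathcal P_0$ be the set of points that start an infinite walk of $0$-edges within $\mathcal G_0$. Since $\mathcal G_0$ occupies $O(1)$ boxes, $\mathcal P_0$ is computable in polynomial time. For $1\le j\le J$, let $\mathcal P_j$ be the set of points from which $\mathcal P_{j-1}$ is reached by a walk of zero to six $j$-edges, each of which starts at a point of $\mathcal G_j$.

\begin{lemma}\label{lem:succ}
Every $p\in\mathcal P_j$ has a $j$-edge to a point of $\mathcal P_j$. Membership of a waypoint in $\mathcal P_J$ is decidable in polynomial time.
\end{lemma}

\begin{proof}
The first claim is clear if $j=0$ or if the walk from $p$ is nonempty. Otherwise $p\in\mathcal P_{j-1}$, and by induction $p$ has a $(j-1)$-edge into $\mathcal P_{j-1}$. By Lemma~\ref{lem:reach}, this edge is realized by a $(2j+1)$-trajectory of duration in $[2\tau_j,6\tau_j]$.

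While more than $3\tau_j$ remains, cut the trajectory at a visit to $\Sigma_j$ between $\tau_j$ and $2\tau_j$ after the previous cut or the start. Snap all cuts to $\mathcal G_j$. The snapping intervals have disjoint interiors, so we obtain a $(2j+2)$-trajectory. It has at most six pieces, all of which are $j$-edges. The first ends in $\mathcal P_j$.

For the second claim, $p\in\mathcal P_J$ means that $\mathcal P_0$ is reached by at most six edges of each level, taken in the order $J,\dots,1$. Each $j$-edge starts at a point of $\mathcal G_j$ that is reached from $p$ within time $\sum_{i\ge j}18\tau_i\le36\tau_j$. By \eqref{eq:taylor}, this point lies in a tube about $p$ with $\varrho=O(1)$. Lemma~\ref{lem:way}(iii) lists all candidates, and a graph search decides whether the walk exists.
\end{proof}

For each $p\in\mathcal P_J$, fix by a deterministic rule a $J$-edge into $\mathcal P_J$ and a duration for it. Realize these data by Lemma~\ref{lem:short} with $\lambda=(2J+3)\epsilon_1$ and $\eta=\epsilon_1$. The resulting \textit{arc} stays within $C\tau_J\le\delta_1$ of $p$, so it is a $(2J+4)$-trajectory. Let $S_0$ be the union of these arcs. It is compact, and each of its points starts an infinite piecewise polynomial $(2J+4)$-trajectory within $S_0$.

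Choose a rational gain $K$, a rational $P\succ0$, and $\alpha_0>0$ with $(A+BK)^{\rm T}P+P(A+BK)\preceq-\alpha_0P$. Let $\tau_*=C_2\tau_J/\epsilon_0$, where $C_2$ is a large constant chosen before $C_0$, so that $\tau_*\le1$. Define $|z|_*^2=z^{\rm T}D_{\tau_*}^{-1}PD_{\tau_*}^{-1}z$ and
\begin{equation}
H(x)=\min\Big\{2\epsilon_0^2,\ \min_{\hat x\in S_0}|x-\hat x|_*^2\Big\}-\epsilon_0^2, \label{eq:H}
\end{equation}
with $H\equiv\epsilon_0^2$ if $S_0$ is empty. We can now state the central result.

\begin{theorem}\label{thm:main}
Fix the dimensions of \eqref{eq:model} and the degrees of the polynomials defining $X$ and $\Omega$, and let Assumption~\ref{as:G} hold. Then \eqref{eq:H}, expressed in the original units, is a Lipschitz ZCBF for the control set $U^\epsilon$ and satisfies \eqref{eq:goal}. At a rational state $x$, the algebraic number $H(x)$ can be computed exactly in time polynomial in $L$, $G/\epsilon$, $\log(1/\delta)$, and the length of $x$. If $x\in S_H$, so can a vector $w\in f(x)+g(x)U^\epsilon$ that satisfies \eqref{eq:zcbf}.
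\end{theorem}

\begin{proof}
\textit{Safety and invariance.} Let $H(x)<\epsilon_0^2$, and let $\hat x$ be a minimizer in \eqref{eq:H}. By \eqref{eq:J},
\[
|x-\hat x|\le C\epsilon_0\tau_*\le C\tau_J\le\delta_0/G.
\]
Hence $x\in X^{2\epsilon_0}$ and $Ex\in\Omega^{2\delta_0}$. In the original units, this gives the right inclusion in \eqref{eq:goal}.

Continue $\hat x$ within $S_0$, with right-continuous input $\hat w$, and apply
\begin{equation}
w=\hat w+KD_{\tau_*}^{-1}(x-\hat x). \label{eq:track}
\end{equation}
The error $e=D_{\tau_*}^{-1}(x-\hat x)$ obeys $\tau_*\dot e=(A+BK)e$. Thus $|x-\hat x|_*^2$ decays at rate at least $\alpha=\alpha_0/\tau_*$. At all times $w\in W(x)^{C\epsilon_0}$, so by Filippov's selection lemma $w$ is produced by a measurable input in $U^{CG^2\epsilon_0}\subseteq U^\epsilon$. Since $H+\epsilon_0^2\le|x-\hat x|_*^2$, with equality initially,
\[
H(x(t))+\epsilon_0^2\le e^{-\alpha t}\big(H(x(0))+\epsilon_0^2\big).
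\]
So $S_H$ is controlled invariant. The function $H$ is a truncated squared distance, hence Lipschitz, and \eqref{eq:zcbf} follows.

\textit{Containment of the kernel.} Let $x(0)\in\mathcal V(X,\Omega,U)$, and take a $0$-trajectory from it on $[0,\infty)$. Extend it backward for time $2\tau_J$ with a constant input in $U$. This gives a $1$-trajectory. By Lemma~\ref{lem:way}(i), choose times with $x(t_j)\in\Sigma_j$ and
\[
t_J\in[-\tfrac32\tau_J,-\tfrac12\tau_J],\qquad t_{j-1}-t_j\in[\tau_j,3\tau_j].
\]
After $t_0$, choose infinitely many further visits to $\Sigma_0$ with spacings in $[1,2]$. No snapping interval contains another chosen time in its interior, so snapping at one time preserves the states at the others.

Snap $t_0$ and all later visits to $\mathcal G_0$. This gives a $2$-trajectory, so its state at $t_0$ is in $\mathcal P_0$. Next snap $t_j$ to $\mathcal G_j$, for $j=1,\dots,J$ in this order. After step $j$ we have a $(j+2)$-trajectory. Its piece on $[t_j,t_{j-1}]$ is therefore a $j$-edge, and its state at $t_j$ is in $\mathcal P_j$.

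Thus some $p\in\mathcal P_J$ shares a box of the finest grid with the original state $x(t_J)$. Follow $S_0$ from $p$ for time $|t_J|$ to a point $\hat x$. Applying \eqref{eq:taylor} to this path and to the original one gives $|D_{\tau_J}^{-1}(x(0)-\hat x)|\le C$. Hence $|x(0)-\hat x|_*\le C\tau_J/\tau_*\le\epsilon_0$ for large $C_2$, and $H(x(0))\le0$.

\textit{Evaluation.} An arc affects $H(x)$ only if it contains a point with $|x-\hat x|_*^2\le2\epsilon_0^2$. By \eqref{eq:taylor}, its initial waypoint then lies in the level-$J$ tube about $x$ with $\varrho=C\epsilon_0^{-n}$. This tube is contained in the corresponding tube of every other level. Lemma~\ref{lem:way}(iii) therefore lists all such waypoints, and Lemma~\ref{lem:succ} identifies those in $\mathcal P_J$. Their successors are found in the same way, and their arcs by Lemma~\ref{lem:short}.

It remains to minimize polynomially many univariate polynomials of bounded degree over intervals. Each operation involves only $O(1)$ waypoints, so all algebraic numbers have bounded degree and polynomial length. The minimizer also gives $w$ through \eqref{eq:track}.
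\end{proof}

\begin{remark}
The set $S_0$ may contain exponentially many arcs, but it is never stored. At a minimizer $\hat x$, the inequality $\frac d{dt}|x-\hat x|_*^2\le-\alpha H(x)$ is a single affine condition on $u$. On $S_H$, it is feasible and implies \eqref{eq:zcbf}, however many obstacles there are.
\end{remark}

\subsection{Constraints of Lower Relative Degree}

The sign of $H(x)$ distinguishes the states in $\mathcal V(X,\Omega,U)$ from those outside $\mathcal V(X^\epsilon,\Omega^\delta,U^\epsilon)$. The next result thus shows that, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:main} cannot be made logarithmic in the tolerance on $X$ or in the tolerance on $U$.

\begin{theorem}\label{thm:hard}
Let $\ddot y=u$, let $G$ be polynomial in $L$, and let $\epsilon,\delta$ be given in binary. It is NP-hard to distinguish $x\in\mathcal V(X,\Omega,U)$
\begin{enumerate}
\item[(a)] from $x\notin\mathcal V(X^\epsilon,\Omega,U^1)$, even for $d=2$ and $\Omega=\reals^2$;
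\item[(b)] from $x\notin\mathcal V(X^1,\Omega^\delta,U^\epsilon)$, even for $d=5$ and $X$ a box.
\end{enumerate}
In both cases, polynomials of degree two suffice.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition} \cite{GJ}: given positive integers $a_1,\dots,a_k$ with sum $a$, decide whether some subset $\mathcal I$ has sum $a_{\mathcal I}=a/2$. Let $\beta$ be the $\mathcal C^1$ function that vanishes outside $[0,4k]$ and has $\ddot\beta=(a_i/a)(1,-1,-1,1)$ on the four unit subintervals of $[4i-4,4i]$. It is a train of unimodal bumps. Let $\beta_{\mathcal I}$ retain the bumps indexed by $\mathcal I$. Then $\int\beta_{\mathcal I}=2a_{\mathcal I}/a$ and $\int|\ddot\beta_{\mathcal I}|=4a_{\mathcal I}/a$. By unimodality, a continuous function that stays within $\gamma$ of $\{0,\beta(t)\}$ stays within $C\gamma$ of some $\beta_{\mathcal I}$.

(a) Start at $y=0$, $\dot y=(1,0)$, with $U=[-1,1]^2$. Let $X$ consist of the states in $[-5k,5k]^4$ that satisfy
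\begin{gather*}
y_1\le4k,\quad\dot y_1=1,\quad\dot y_2\in\{0,\beta(y_1)\},\\
\text{or}\quad y_1\ge4k,\quad y_2=1.
\end{gather*}
Given a partition, follow $\dot y_2=\beta_{\mathcal I}$ and then brake.

Conversely, a trajectory in $X^\epsilon$ first comes within $\epsilon$ of the second piece at time $4k+O(k\epsilon)$. Until then, $\dot y_2$ is within $Ck\epsilon$ of some $\beta_{\mathcal I}$. So $|2a_{\mathcal I}/a-1|\le Ck^2\epsilon$, which forces $a_{\mathcal I}=a/2$ when $\epsilon<1/(Ck^2a)$.

(b) Let $\nu$ be the least power of two above $C'k^6a^2$, for a large constant $C'$, and let $\epsilon=\delta=\nu^{-2}$. Start at $y=0$, $\dot y=(\nu,\nu,0,0,\nu)$. Let $U$ be given by $|u_1|+|u_3|\le1$, $|u_2|+|u_4|\le1$, and $|u_5|\le1$. Let $\Omega$ be given by
\begin{gather*}
y_1,y_2\le\nu^2/2+(2+1/a)\nu,\\
(y_3,y_4)\in\{(\beta(y_5/\nu),0),\ (0,\beta(y_5/\nu))\}.
\end{gather*}
Given a partition, let $y_5$ coast until time $4k$ and then brake. Set $y_3=\beta_{\mathcal I}$ and $y_4=\beta-\beta_{\mathcal I}$, and brake $y_1,y_2$ with all remaining input. They stop within $(\nu+2)^2/2$, which is allowed.

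Now suppose that there is no partition, and that a trajectory satisfies the relaxed constraints. On $[0,4k]$, we have $|y_5/\nu-t|\le Ck^2/\nu$. After exchanging $(y_1,y_3)$ with $(y_2,y_4)$ if necessary, $y_3$ is within $Ck^2/\nu$ of some $\beta_{\mathcal I}$ with $a_{\mathcal I}\ge(a+1)/2$. Multiply $\ddot y_3$ by the sign of $\ddot\beta_{\mathcal I}$, smoothly cut off within $\nu^{-1/2}$ of the integers, and integrate by parts twice. This gives
\[
\int_0^{4k}|u_3|\ge2+\frac2a-\frac{Ck^3}{\sqrt\nu}\ge2+\frac7{4a}.
\]
Since $u_1\ge|u_3|-1-2\epsilon$,
\[
y_1(\nu)\ge\nu^2/2-1+(\nu-4k)\big(2+\tfrac7{4a}\big),
\]
which contradicts $y(\nu)\in\Omega^\delta$. Finally, divide lengths by $\nu^2$ and times by $\nu$. The inputs are unchanged, $\delta$ becomes $\nu^{-4}$, and the trajectory built from a partition lies in a fixed box $X$.
\end{proof}

\section{Case Study for Spacecraft Application}

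We revisit the asteroid problem of \cite{BP}, and allow the body to spin at a constant rate $\varpi$. In the body frame, the position $y\in\reals^3$ obeys
\[
\ddot y=f_\mu(y)-2\varpi\times\dot y-\varpi\times(\varpi\times y)+u,\quad|u|\le u_{max},
\]
where $f_\mu$ is a spherical harmonic gravity model and the thrust axes are fixed in this frame. Let $X$ bound the range and speed. Let $\Omega$ be the set of exterior points at Euclidean distance at least $\rho_s>0$ from every plate of a polyhedral shape model. This set is semialgebraic of bounded degree, with description length polynomial in that of the model. Assumption~\ref{as:G} holds after the drift is cut off deep inside the body and far outside $X$.

Applied to the eroded constraints, Theorem~\ref{thm:main} replaces the thousands of separate barriers in \cite{BP} by one ZCBF whose condition is feasible throughout its zero sublevel set. This set contains every state from which the spacecraft can fly forever with margin $\epsilon$ in thrust, range, and speed, and with additional clearance $\delta$. The constant-authority construction in \cite{BP} requires the thrust to overcome gravity throughout the safe set. Here the gravity-to-thrust ratio affects only $G$. States that are safe only because the spacecraft can reach orbit, or pass through a narrow gap at speed, are included.

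\section{Conclusions}

For feedback linearizable systems of fixed dimension with bounded-degree semialgebraic constraints, we have constructed a ZCBF that certifies the whole viability kernel up to prescribed tolerances. Its cost is polynomial in the number of digits of the obstacle tolerance, and the same accuracy is NP-hard to obtain for velocity or input constraints. This is a complexity result: the degree of the polynomial grows rapidly with the dimension, and we have not implemented the construction. The barrier is Lipschitz but need not be differentiable, and the resulting feedback need not be continuous. Future work includes reducing the exponent and treating zero dynamics and disturbances.

\end{document}
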